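# RELAXATION FACTORS LARGER THAN TWO IN THE VISCOSITY ALTERNATING RESOLVENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity alternating resolvent algorithm approximates a common zero of two maximal monotone operators on a Hilbert space. Yao and Wang proved its strong convergence for relaxation factors that stay below a number smaller than 2. We extend their theorem to prescribed factors that exceed 2 and may be unbounded. A factor as large as a constant times $m^{1/4}$ is allowed after $m$ ordinary rounds. During these rounds the parameters must be nearly constant, the factors must stay in a fixed compact subset of $(0,2)$, the viscosity weights must be $o(1/m)$, and the errors must be $O(1/m)$. Examples with bounded linear operators show that the exponent $1/4$ is best possible. For one large factor in every $N$ rounds, with the other factors asymptotically constant, we find the critical size up to constants. We find it exactly when the limiting factor of the second operator is at most $2/N$.

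**Keywords.** Alternating resolvent algorithm; Long steps; Maximal monotone operator; Over-relaxation; Viscosity approximation.

**2020 MSC.** 47H05, 47J25, 65K05.

## 1. INTRODUCTION

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We are concerned with the problem of finding
$$x\in S:=A^{-1}(0)\cap B^{-1}(0),\tag{1.1}$$
and we assume throughout that $S\neq\emptyset$. For normal cones, (1.1) is the convex feasibility problem for two sets. Methods that apply the resolvents $J^A_\beta=(I+\beta A)^{-1}$ and $J^B_\mu=(I+\mu B)^{-1}$ in turn need not converge in norm. The usual remedy is to mix in an anchor point, as in Xu [13], or a contraction, as in Moudafi [11].

In 2012, Boikanyo and Moroşanu [4] proved the strong convergence of an anchored alternating scheme with relaxation factors in $(0,1)$. In 2017, Cui and Ceng [7] treated one operator with a contraction and factors in $(0,2)$, the range familiar from Eckstein and Bertsekas [9]. In 2019, Boikanyo and Makgoeng [3] used this range for two operators under a relative error criterion. A quantitative analysis of a related scheme is given by Dinis and Pinto [8].

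In 2024, Yao and Wang [14] studied the algorithm
$$x_{2n+1}=\alpha_nf(x_{2n})+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}x_{2n}+e_n,\quad n\ge0,\tag{1.2}$$
$$x_{2n}=\lambda_nf(x_{2n-1})+\rho_nx_{2n-1}+\sigma_nJ^B_{\mu_n}x_{2n-1}+e'_n,\quad n\ge1,\tag{1.3}$$
where $f$ is a contraction, $\alpha_n+\delta_n+\gamma_n=\lambda_n+\rho_n+\sigma_n=1$, and $\gamma_n,\sigma_n\in(0,2)$. They assumed that $\{\alpha_n\}$ and $\{\lambda_n\}$ are nonsummable null sequences, that $\beta_n$ and $\mu_n$ are bounded away from zero, that $\alpha_n+\lambda_n=o(\min\{\gamma_n,\sigma_n\})$, and that
$$\limsup_{n\to\infty}\gamma_n<2,\qquad\limsup_{n\to\infty}\sigma_n<2.\tag{1.4}$$
Under any of fourteen error criteria, they obtained strong convergence to the point $z=P_Sf(z)$.

A step with a factor above 2 can increase the distance to $S$, so the arguments of these papers stop at 2. Larger factors have been used in other settings. For convex minimization, there are the long gradient steps of Grimmer [10] and of Altschuler and Parrilo [1], and their proximal analogue in [12]. These results rely on the objective function. Combettes and Madariaga [6] allow random factors above 2 and prove almost sure convergence for each given problem. This does not supply one sequence that works for all operators. We know of no earlier result for (1.2)–(1.3) with prescribed factors of upper limit greater than 2 and arbitrary maximal monotone $A$ and $B$.

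In this paper, we replace (1.4) by a condition that permits isolated *long steps*. A *round* consists of one step for each operator.

* Theorem 3.1 proves strong convergence when each long step follows $m$ ordinary rounds and is smaller than an explicit bound of order $m^{1/4}$. In those rounds, the parameters must be nearly constant, the factors bounded away from 0 and 2, and the weights and errors small in terms of $m$. The number $m$ may tend to infinity. The case without long steps contains Theorems 3.1 and 3.2 of [14].
* Theorem 3.2 shows that a sufficiently large multiple of $m^{1/4}$ can produce unbounded iterates. It applies to large gaps between long steps that are nondecreasing and at most double each time.
* Corollary 3.4 treats asymptotically periodic factors with one long step per period. For example, if $\sigma_n=\beta_n=\mu_n=1$ and $\gamma_n$ alternates between $1$ and $L$, the algorithm converges for every $0<L<1+\sqrt2$, under the usual conditions on weights and errors. The number $1+\sqrt2$ is critical for this limiting pattern.

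The exponent $1/4$ comes from the interaction of the two operators. When $B=0$, the critical factor for period $N$ has order $N^{1/2}$.

## 2. PRELIMINARIES

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The set $S$ is closed and convex, and $P_S$ is the projection onto it. The map $f:H\to H$ is a $q$-contraction with $q\in[0,1)$. The unique fixed point $z$ of $P_Sf$ is characterized by
$$z\in S,\qquad\langle f(z)-z,x-z\rangle\le0\quad(x\in S).\tag{2.1}$$

The first lemma collects standard properties of resolvents.

**Lemma 2.1.** [2] *Let $A$ be maximal monotone, let $b,b'>0$, and put $G=I-J^A_b$.*

(i) *$\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y\in H$, and $G^{-1}(0)=A^{-1}(0)$.*

(ii) *If $y_j\rightharpoonup y$ and $Gy_j\to0$, then $0\in Ay$.*

(iii) *$\|J^A_{b'}x-J^A_bx\|\le|1-b'/b|\,\|Gx\|$. In particular, $\|x-J_1^Ax\|\le2\|Gx\|/\min\{1,b\}$.*

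Next we record a weighted-sum form of the sequence lemma of Xu [13]. Let $\theta_k\in[0,1)$ satisfy $\theta_k\to0$ and $\sum\theta_k=\infty$. For a nonnegative sequence $\{\nu_k\}$, put
$$\pi_{k,n}=\prod_{k<i<n}(1-\theta_i),\qquad\widehat\nu_n=\sum_{k=0}^{n-1}\pi_{k,n}\nu_k.$$
Call $\{\nu_k\}$ *moderate* if $\{\widehat\nu_n\}$ is bounded, and *negligible* if $\widehat\nu_n\to0$. Sequence terms with index $-1$ are taken to be zero.

**Lemma 2.2.** *We have $\widehat\theta_n\le1$, and every nonnegative summable sequence is negligible. If $\{\nu_k\}$ is moderate, then so are $\{\nu_{k-1}\}$ and $\{\nu_{k+1}\}$, and $\{t_k\nu_k\}$ is negligible whenever $0\le t_k\to0$.*

*Proof.* The first claim follows from $\theta_k\pi_{k,n}=\pi_{k,n}-\pi_{k-1,n}$. For fixed $k$, we have $1\ge\pi_{k,n}\to0$. Splitting off finitely many terms therefore proves both claims of negligibility. Since $\sup\theta_k<1$, there is a constant $C$ with $\pi_{k,n}\le C\pi_{k-1,n}$ and $\pi_{k,n}\le C\pi_{k+1,n+1}$. This proves the claim about shifts. $\square$

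For an integer $m\ge1$ and $c,c'\in(0,2)$, define
$$r=\frac{2-c}{c},\qquad r'=\frac{2-c'}{c'},\qquad\omega=\frac1r+\frac1{r'},$$
$$\Gamma=\min\Big\{\max\{1,m/r'\},\ 1+\omega+2\sqrt{\omega m}\Big\},\qquad\kappa(m,c,c')=\frac{m\,c(2-c)}{\Gamma}.$$
Then
$$\kappa(m,c,c')\ge\frac{c(2-c)}{(1+\sqrt\omega)^2}\sqrt m,\qquad\text{and}\qquad\kappa(m,c,c')=m\,c(2-c)\ \text{ if }c'\le\frac2{m+1}.\tag{2.2}$$

The following inequality is our main tool. Its proof combines the classical decrease of displacements in an averaged iteration with a discrete interpolation inequality of Agmon type.

**Lemma 2.3.** *Put $r_i=r$ for even $i$ and $r_i=r'$ for odd $i$. Let $t\in(0,1]$, $d_0,\dots,d_{2m}\in H$, and $\zeta_2,\dots,\zeta_{2m}\ge0$ satisfy*
$$tr_i\|d_i-d_{i-2}\|^2\le\|d_{i-2}+d_{i-1}\|^2-\|d_{i-1}+d_i\|^2+\zeta_i\quad(2\le i\le2m).\tag{2.3}$$
*Then, with $D=\sum_{i=0}^{2m-1}r_i\|d_i\|^2$ and $Z=\sum_{i=2}^{2m}\zeta_i$,*
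$$tmr\|d_{2m}\|^2\le\Gamma\,(D+rmZ).$$

*Proof.* Write $D'=D+rmZ$. We prove the inequality for each of the two terms defining $\Gamma$.

For even $i$, expanding (2.3) gives
$$\|d_i\|^2-\|d_{i-2}\|^2\le-2\langle d_{i-1},d_i-d_{i-2}\rangle-tr\|d_i-d_{i-2}\|^2+\zeta_i\le\frac{\|d_{i-1}\|^2}{tr}+\zeta_i.$$
Hence, for $0\le n<m$,
$$\|d_{2m}\|^2\le\|d_{2n}\|^2+\frac1{tr}\sum_{i\text{ odd}}\|d_i\|^2+Z.$$
Summing over $n$ and multiplying by $tr$ yields $tmr\|d_{2m}\|^2\le\max\{1,m/r'\}D'$.

For the second bound, define, for $1\le n\le m$,
$$U_n=(\sqrt r\,d_{2n-2},\sqrt{r'}\,d_{2n-1})\in H\times H,\qquad v_n=d_{2n-2}+d_{2n-1}.$$
Also put $U_{m+1}=(\sqrt r\,d_{2m},\sqrt{r'}\,d_{2m-1})$, $v_{m+1}=0$, and $\zeta_{2m+1}=0$. Then $\sum_{n=1}^m\|U_n\|^2=D$ and $\|v_n\|^2\le\omega\|U_n\|^2$. Adding (2.3) for $i=2n$ and $i=2n+1$, or using only $i=2m$ when $n=m$, we get
$$t\|U_{n+1}-U_n\|^2\le\|v_n\|^2-\|v_{n+1}\|^2+\zeta_{2n}+\zeta_{2n+1}.$$
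Consequently,
$$Y:=\sum_{n=1}^mn\|U_{n+1}-U_n\|^2\le\frac1t\Big(\sum_{n=1}^m\|v_n\|^2+mZ\Big)\le\frac{\omega D'}t,$$
where we used $\omega r\ge1$. Summation by parts and the Cauchy–Schwarz inequality now give
$$m\|U_{m+1}\|^2=D+\sum_{n=1}^mn\big(\|U_{n+1}\|^2-\|U_n\|^2\big)\le D+2\sqrt{mDY}+Y\le\frac{1+\omega+2\sqrt{\omega m}}tD'.$$
Since $r\|d_{2m}\|^2\le\|U_{m+1}\|^2$, the lemma follows. $\square$

## 3. MAIN RESULTS

From now on, $\alpha_n,\lambda_n\in[0,1)$ and $\gamma_n,\sigma_n,\beta_n,\mu_n>0$. No further restriction is placed on $\delta_n=1-\alpha_n-\gamma_n$ or $\rho_n=1-\lambda_n-\sigma_n$. We number the steps consecutively by setting
$$(a_k,b_k,c_k,J_k,\varepsilon_k)=\begin{cases}(\alpha_n,\beta_n,\gamma_n,J^A_{\beta_n},e_n),&k=2n,\\(\lambda_n,\mu_n,\sigma_n,J^B_{\mu_n},e'_n),&k=2n-1.\end{cases}$$
Then (1.2)–(1.3) becomes
$$x_{k+1}=x_k-c_kw_k+\xi_k,\qquad w_k=x_k-J_kx_k,\qquad\xi_k=a_k(f(x_k)-x_k)+\varepsilon_k.\tag{3.1}$$

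Let $\mathcal L$ be a set of indices, called *long steps*. They may belong to either operator. All other steps are called *ordinary*. To each $\ell\in\mathcal L$ we attach an integer $m_\ell\ge1$ and the *block* of steps
$$I_\ell=\{\ell-2m_\ell,\dots,\ell\}.$$
The blocks are required to be pairwise disjoint. Thus $I_\ell$ consists of $m_\ell$ ordinary rounds followed by one long step.

The *oscillation* $\Delta_\ell$ is the largest of the numbers
$$|b_k/b_{k'}-1|\quad(k,k'\in I_\ell),\qquad|c_k-c_{k'}|\quad(k,k'\in I_\ell\setminus\{\ell\}),$$
where $k$ and $k'$ have the same parity. Limit conditions on $\ell$ are taken along $\mathcal L$ and are void if $\mathcal L$ is finite.

**Theorem 3.1.** *Let $A$ and $B$ be maximal monotone with $S\ne\emptyset$, let $f$ be a $q$-contraction, and let $\{x_k\}$ be generated by (1.2)–(1.3). Assume that*

(i) *$\alpha_n\to0$, $\lambda_n\to0$, and $\sum_n(\alpha_n+\lambda_n)=\infty$;*

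(ii) *$\dfrac{\alpha_n+\lambda_n}{\gamma_n\min\{1,\beta_n^2\}}\to0$ and $\dfrac{\alpha_n+\lambda_n}{\sigma_n\min\{1,\mu_n^2\}}\to0$;*

(iii) *$\limsup_{k\to\infty,\,k\notin\mathcal L}c_k<2$, and the factors of the ordinary steps inside the blocks are bounded away from zero;*

(iv) *$m_\ell\big(\Delta_\ell^2+\max_{k\in I_\ell}a_k\big)\to0$;*

(v) *$\displaystyle\limsup_{\ell\to\infty}\frac{c_\ell(c_\ell-2)}{\kappa_\ell}<1$, where $\kappa_\ell=\kappa(m_\ell,c_{\ell-2},c_{\ell-1})$;*

(vi) *$\|\varepsilon_k\|\le\eta_k+o(a_{k-1}+a_k+a_{k+1})$ for a nonnegative summable sequence $\{\eta_k\}$, and the numbers $m_\ell\max_{k\in I_\ell}\|\varepsilon_k\|$ are bounded.*

*Then $\{x_k\}$ converges strongly to $z=P_Sf(z)$, the unique solution of (2.1).*

*Proof.* Put $u=f(z)-z$, $s_k=\|x_k-z\|$, and $\theta_k=(1-q^2)a_k$. We use Lemma 2.2 with these $\theta_k$. Let $m(k)=m_\ell$ for $k\in I_\ell$, and let $m(k)=0$ outside the blocks. Define
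$$D_k=c_k\Big(2-\frac{c_k}{1-a_k}\Big)\|w_k\|^2,\qquad E_k=c_k(1+c_k)\|w_k\|^2.$$
The letters $C$ and $\tau$ denote positive constants independent of $k$, $\ell$ and $n$.

We start from the one-step estimate of [14, (3.11)], which remains valid for every positive factor. Indeed, let $\bar c=c_k/(1-a_k)$ and $y=x_k-\bar cw_k$. Lemma 2.1(i) gives $\|y-z\|^2\le s_k^2-\bar c(2-\bar c)\|w_k\|^2$. Moreover,
$$x_{k+1}-z=\big[a_k(f(x_k)-f(z))+(1-a_k)(y-z)\big]+a_ku+\varepsilon_k.$$
By the inequality $\|g+h\|^2\le\|g\|^2+2\langle h,g+h\rangle$ and the convexity of $\|\cdot\|^2$,
$$s_{k+1}^2\le(1-\theta_k)s_k^2-D_k+2a_k\langle u,x_{k+1}-z\rangle+2\|\varepsilon_k\|s_{k+1}.\tag{3.2}$$
Conditions (i) and (iii) imply that
$$D_k\ge\tau E_k\quad\text{for all large ordinary }k.\tag{3.3}$$
At a long step, $D_k$ may be negative. The rest of the proof has four steps.

*Step 1. For all large $\ell\in\mathcal L$ and all $n>\ell$,*
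$$\sum_{k\in I_\ell}\pi_{k,n}D_k\ge\sum_{k\in I_\ell}\pi_{k,n}\big(\tau E_k-Cm_\ell\|\xi_k\|^2\big).\tag{3.4}$$

For large $\ell$, the ordinary factors in $I_\ell$ lie in a fixed compact subset of $(0,2)$. By (2.2), $\kappa_\ell$ is bounded away from zero. Condition (v) then gives
$$c_\ell^2\le2c_\ell(c_\ell-2)+4\le C\kappa_\ell.$$
Since $-D_\ell=[c_\ell(c_\ell-2)+c_\ell^2a_\ell/(1-a_\ell)]\|w_\ell\|^2$, there is a fixed $t\in(0,1)$ such that, for large $\ell$,
$$-D_\ell\le t^3\kappa_\ell\|w_\ell\|^2,\qquad E_\ell\le C\kappa_\ell\|w_\ell\|^2.\tag{3.5}$$

Write $m=m_\ell$ and $k_i=\ell-2m+i$ for $0\le i\le2m$. We freeze the parameters in the block by putting
$$(\tilde c_i,\tilde J_i)=\begin{cases}(c_{\ell-2},J_\ell),&i\text{ even},\\(c_{\ell-1},J_{\ell-1}),&i\text{ odd}.\end{cases}$$
Let $\tilde w_i=x_{k_i}-\tilde J_ix_{k_i}$, $d_i=\tilde c_i\tilde w_i$, and $r_i=(2-\tilde c_i)/\tilde c_i$. Then $\tilde w_{2m}=w_\ell$. Lemma 2.1(iii) gives $\|w_{k_i}-\tilde w_i\|\le\Delta_\ell\|\tilde w_i\|$. Therefore, for $i<2m$,
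$$x_{k_i+1}=x_{k_i}-d_i+h_i,\qquad\|h_i\|\le\|\xi_{k_i}\|+3\Delta_\ell\|\tilde w_i\|.\tag{3.6}$$
Since $\Delta_\ell\to0$ and $a_k\to0$, we also have
$$D:=\sum_{i<2m}r_i\|d_i\|^2=(1+o(1))D^\circ,\qquad\text{where }D^\circ=\sum_{k\in I_\ell\setminus\{\ell\}}D_k.$$

For $2\le i\le2m$, put $g=d_i-d_{i-2}$ and $h=h_{i-2}+h_{i-1}$. By Lemma 2.1(i) and (3.6),
$$\frac{\|g\|^2}{\tilde c_i}\le\langle g,x_{k_i}-x_{k_{i-2}}\rangle=-\langle g,d_{i-2}+d_{i-1}\rangle+\langle g,h\rangle.$$
It follows that
$$\|d_{i-1}+d_i\|^2\le\|d_{i-2}+d_{i-1}\|^2-r_i\|g\|^2+2\langle g,h\rangle.$$
Thus (2.3) holds with $\zeta_i=\|h\|^2/((1-t)r_i)$. By (3.6),
$$Z\le C\Delta_\ell^2D+C\sum_{k\in I_\ell}\|\xi_k\|^2.$$
Put $X=m\sum_{k\in I_\ell}\|\xi_k\|^2$. Lemma 2.3 and the condition $m\Delta_\ell^2\to0$ give
$$t\kappa_\ell\|w_\ell\|^2\le(1+o(1))D^\circ+CX.\tag{3.7}$$

By (iv), $\sum_{k\in I_\ell}\theta_k\to0$. Hence $\pi_{k,n}/\pi_{\ell,n}\to1$ uniformly for $k\in I_\ell$ and $n>\ell$. Using (3.5), and then (3.7) multiplied by $t$, we obtain
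$$\begin{aligned}\frac1{\pi_{\ell,n}}\sum_{k\in I_\ell}\pi_{k,n}D_k&\ge(1-o(1))D^\circ-t^3\kappa_\ell\|w_\ell\|^2\\&\ge(1-t-o(1))D^\circ+(t^2-t^3)\kappa_\ell\|w_\ell\|^2-CX.\end{aligned}$$
Together with (3.3) and (3.5), this proves (3.4).

*Step 2. The sequence $\{x_k\}$ is bounded, and $\{E_k\}$ is moderate.*

We have $\|\xi_k\|\le a_k(\|u\|+2s_k)+\|\varepsilon_k\|$, and $m(k)\|\varepsilon_k\|$ is bounded. Therefore
$$2\|\varepsilon_k\|s_{k+1}+Cm(k)\|\xi_k\|^2\le\nu_k(1+s_k^2+s_{k+1}^2),$$
where $\nu_k$ is a constant multiple of $\|\varepsilon_k\|+m(k)a_k^2$. By (iv), (vi) and Lemma 2.2, $\{\nu_k\}$ is negligible.

Fix a large index $K$ such that no block contains both $K-1$ and $K$. A long step is the last element of its block. Hence, for every $n>K$, the set $\{K,\dots,n-1\}$ is a disjoint union of complete blocks and ordinary steps. Iterating (3.2) and applying (3.3) and (3.4), we find
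$$\begin{aligned}s_n^2+\tau\sum_{k=K}^{n-1}\pi_{k,n}E_k\le{}&\pi_{K-1,n}s_K^2+2\sum_{k=K}^{n-1}\pi_{k,n}a_k\langle u,x_{k+1}-z\rangle\\&+\sum_{k=K}^{n-1}\pi_{k,n}\nu_k(1+s_k^2+s_{k+1}^2).\end{aligned}\tag{3.8}$$
With $M_n=\max\{1,s_0,\dots,s_n\}$, this implies
$$s_n^2\le s_K^2+\frac{2\|u\|}{1-q^2}M_n+3\widehat\nu_nM_n^2.$$
If $\{s_n\}$ were unbounded, we could choose a subsequence with $s_n=M_n\to\infty$. This is impossible because $\widehat\nu_n\to0$. Thus $\{x_k\}$ is bounded, and (3.8) shows that $\{E_k\}$ is moderate. Boundedness also gives $\xi_k\to0$.

*Step 3. With $Q(x)=\|x-J_1^Ax\|+\|x-J_1^Bx\|$, the sequence $\{a_kQ(x_{k+1})^2\}$ is negligible.*

Let $k\in\{2n-1,2n\}$. The maps $I-J_1^A$ and $I-J_1^B$ are nonexpansive. Comparing $x_{k+1}$ with $x_{2n}$ and with $x_{2n-1}$, and using Lemma 2.1(iii) and (3.1), we get
$$Q(x_{k+1})\le2\sum_{i=2n-1}^{2n}\Big(\frac{\|w_i\|}{\min\{1,b_i\}}+c_i\|w_i\|+\|\xi_i\|\Big).$$
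Since $c_i\|w_i\|^2\le E_i$ and $c_i^2\|w_i\|^2\le E_i$,
$$a_kQ(x_{k+1})^2\le Ca_k\sum_{i=2n-1}^{2n}\Big[\Big(1+\frac1{c_i\min\{1,b_i^2\}}\Big)E_i+\|\xi_i\|^2\Big].$$
By (i) and (ii), the right side is at most $o(1)(E_{k-1}+E_k+E_{k+1}+a_k)$. The claim follows from Step 2 and Lemma 2.2.

*Step 4. We have $x_k\to z$.*

Let $\eta>0$. There is a constant $C_\eta$ such that
$$\langle u,x_k-z\rangle\le\eta+C_\eta Q(x_k)^2\quad\text{for all }k.\tag{3.9}$$
Otherwise, there would be points $y_j$ in the bounded set $\{x_k\}$ with $\langle u,y_j-z\rangle>\eta+jQ(y_j)^2$. Then $Q(y_j)\to0$. By Lemma 2.1(ii), a weak cluster point $y$ of $\{y_j\}$ would belong to $S$ and satisfy $\langle u,y-z\rangle\ge\eta$, contrary to (2.1).

Substituting (3.9) into (3.8) and using Step 3, we obtain
$$\limsup_{n\to\infty}s_n^2\le\frac{2\eta}{1-q^2}.$$
Since $\eta$ is arbitrary, the theorem is proved. $\square$

By (2.2), condition (v) allows factors of order $m_\ell^{1/4}$. We now show that this order cannot be increased. The proof uses the familiar representation of an averaged shift by sums of Bernoulli variables; compare [5].

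**Theorem 3.2.** *For all $\gamma,\sigma\in(0,2)$, there are constants $N_*$ and $C_*$ with the following property. Let $0=n_0<n_1<\cdots$ be integers, put $N_j=n_j-n_{j-1}$, and assume that*

(i) *$N_*\le N_j\le N_{j+1}\le2N_j$ and $L_j\ge C_*N_j^{1/4}$ for all $j\ge1$;*

(ii) *$\sum_{n_{j-1}<n\le n_j}(\alpha_n+\lambda_n)\to0$;*

(iii) *$\beta_n=\mu_n=1$, $\sigma_n=(1-\lambda_n)\sigma$, $\gamma_{n_j}=(1-\alpha_{n_j})L_j$ for $j\ge1$, and $\gamma_n=(1-\alpha_n)\gamma$ for all other $n$.*

*Then there are bounded linear monotone operators $A,B$ on a separable Hilbert space, and a point $x_0$, for which (1.2)–(1.3) with $f=0$ and zero errors generates an unbounded sequence.*

*Proof.* The two operators will contain opposite rotations. These cancel in an ordinary round, but not in a round with a long step.

*Step 1. Construction of the operators.*

Put $p=\min\{\gamma,\sigma\}/6<1/3$. Define $z_0=0$, $K_0=\{0\}$, and, for $j\ge1$,
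$$z_j=z_{j-1}+p(N_j-1),\qquad K_j=\{s\in\mathbb Z:|s-z_j|\le\sqrt{N_j}\},\qquad\varphi_j=N_j^{-1/4}.$$
For sufficiently large $N_*$, the intervals $K_0,K_1,\dots$ are disjoint and occur in this order. Let $\chi_j$ denote multiplication by the indicator of $K_j$.

Let $\Omega=\{-1,1\}^{\mathbb N}$ carry the uniform product measure, with coordinates $\varsigma_1,\varsigma_2,\dots$. Let $H=L^2(\mathbb Z\times\Omega;\mathbb C)$, regarded as a real Hilbert space. Put $\varphi(s,\varsigma)=\varsigma_j\varphi_j$ for $s\in K_j$, $j\ge1$, and $\varphi=0$ elsewhere. Let $V$ be multiplication by $v=1-p+pe^{\mathrm i\varphi}$, and let
$$(Px)(s,\varsigma)=(1-p)x(s,\varsigma)+px(s-1,\varsigma).$$

Each $R\in\{P,V,V^*\}$ has the form $(1-p)I+pU$ with $U$ unitary. Hence $R$ is invertible, $\|I-R\|\le2p$, and
$$\|Rx\|^2+\frac{1-p}p\|x-Rx\|^2=\|x\|^2.$$
Set $T_A=PV^*$ and $T_B=V$. Both $R=T_A$ and $R=T_B$ then satisfy
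$$\|Rx\|^2+\frac{1-p}{2p}\|x-Rx\|^2\le\|x\|^2,\qquad\|I-R\|\le4p.$$
The number $(1-p)/(2p)$ is at least $2/\gamma-1$ and at least $2/\sigma-1$. Consequently, each of
$$G_A=(I-T_A)/\gamma,\qquad G_B=(I-T_B)/\sigma$$
satisfies $\langle Gx,x\rangle\ge\|Gx\|^2$ and $\|G\|\le2/3$. It follows that
$$A=G_A(I-G_A)^{-1},\qquad B=G_B(I-G_B)^{-1}$$
are bounded, linear and monotone, hence maximal monotone. They have the common zero $0$, and $J_1^A=I-G_A$, $J_1^B=I-G_B$.

Apart from the scalar $(1-\alpha_n)(1-\lambda_n)$, the map $x_{2n-1}\mapsto x_{2n+1}$ is
$$T=T_AT_B=P|v|^2$$
in an ordinary round. For $n=n_j$, it is
$$W_j=(I-L_jG_A)V=\frac{L_j}\gamma T-\Big(\frac{L_j}\gamma-1\Big)V.$$
Let $g_0$ be the indicator of $\{0\}\times\Omega$. Since $T_A$ is invertible, we can choose $x_0$ so that $x_1=g_0$. Then
$$x_{2n_M+1}=y_M\prod_{n=1}^{n_M}(1-\alpha_n)(1-\lambda_n),\qquad y_M=W_MT^{N_M-1}\cdots W_1T^{N_1-1}g_0.\tag{3.10}$$

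*Step 2. Reduction to nonnegative functions.*

The functions $|v|^2$ and $\operatorname{Re}v$ do not depend on $\varsigma$, and $T$ preserves nonnegativity. Moreover,
$$V=\operatorname{Re}v+\mathrm ip\sum_{k\ge1}\varsigma_k(\sin\varphi_k)\chi_k.$$
Expand $y_M$ accordingly, multiply by $\varsigma_1\cdots\varsigma_M$, and integrate over $\Omega$. The expansion is finite because all functions involved have finite support in $s$.

Each $W_j$ contributes at most one sign. A term therefore survives only if all $M$ factors contribute signs, whose indices $(k_1,\dots,k_M)$ form a permutation of $(1,\dots,M)$. The integral equals
$$(-\mathrm i)^M\prod_{j=1}^M\Big[\Big(\frac{L_j}\gamma-1\Big)p\sin\varphi_j\Big]\sum_{(k_1,\dots,k_M)}\chi_{k_M}T^{N_M-1}\cdots\chi_{k_1}T^{N_1-1}g_0.$$
Its norm in $\ell^2(\mathbb Z)$ is at most $\|y_M\|$. Every term of the sum is nonnegative, so we obtain a lower bound by keeping only the identity permutation.

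If $C_*\ge4$, then $L_j/\gamma-1\ge L_j/4$. Also $\sin\varphi_j\ge\varphi_j/2$. Thus
$$\|y_M\|\ge(C_*p/8)^M\|g_M\|_2,\qquad g_j:=\chi_jT^{N_j-1}g_{j-1},\tag{3.11}$$
where the $g_j$ are viewed as nonnegative functions on $\mathbb Z$.

*Step 3. We have $\|g_j\|_1\ge p_0\|g_{j-1}\|_1$, where $p_0=e^{-36/p}/6$.*

Fix $s\in K_{j-1}$ and put $N=N_j-1$. Let $X_0=s,X_1,\dots$ be the random walk that moves one unit to the right with probability $p$ and otherwise stays in place. Then
$$\|\chi_jT^N\mathbf 1_{\{s\}}\|_1=\mathbb E\Big[\mathbf 1_{\{X_N\in K_j\}}\prod_{i<N}|v(X_i)|^2\Big].\tag{3.12}$$

We have $X_N-z_j=(s-z_{j-1})+Y$, where $Y$ is a centered binomial variable of variance $Np(1-p)\le N_j/4$. Since $|s-z_{j-1}|\le\sqrt{N_j}$, the event $X_N\in K_j$ contains one of the events
$$0\le Y\le\sqrt{N_j},\qquad-\sqrt{N_j}\le Y\le0.$$
By the central limit theorem, both have probability at least $1/3$ when $N_*$ is sufficiently large in terms of $p$.

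Next, $|v|^2\ge1-\varphi^2/4\ge e^{-\varphi^2}$. The walk is nondecreasing. On the event $X_N\in K_j$, the product in (3.12) is therefore at least $e^{-\Lambda}$, where
$$\Lambda=\sum_{i\ge0}\varphi(X_i)^2\,\mathbf 1_{\{X_i\in K_{j-1}\cup K_j\}}.$$
The expected time spent at any site is at most $1/p$, and $|K_k|\varphi_k^2\le3$ for $k\ge1$. Hence $\mathbb E\Lambda\le6/p$, and Markov's inequality gives $\mathbb P(\Lambda>36/p)\le1/6$. The quantity (3.12) is thus at least $p_0$. The claim follows by linearity and nonnegativity.

*Step 4. The iterates are unbounded.*

Take $C_*=32/(pp_0)$. Since $g_M$ is supported in $K_M$, Step 3 gives $\|g_M\|_2\ge p_0^M|K_M|^{-1/2}$. By (i), $|K_M|\le3(2^MN_1)^{1/2}$. Inequality (3.11) now shows that $\|y_M\|\ge c\,2^M$ for some $c>0$.

By (ii), the scalar product $\prod_{n=1}^{n_M}(1-\alpha_n)(1-\lambda_n)$ in (3.10) is at least $c'(3/4)^M$ for some $c'>0$. Therefore $\|x_{2n_M+1}\|\to\infty$. $\square$

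**Remark 3.3.** (a) For $\mathcal L=\emptyset$, Theorem 3.1 contains Theorems 3.1 and 3.2 of [14]. Each of the fourteen error criteria there implies (vi), with "$\le\infty$" in the first criterion read as "$<\infty$". Condition (ii) also permits vanishing resolvent parameters. We do not claim this feature as new: the ratio of the viscosity weight to the squared resolvent parameter appears in [15] for an equilibrium scheme.

(b) Unbounded factors occur with standard weights. Take $\alpha_n=\lambda_n=1/(n+2)$, $\sigma_n=\beta_n=\mu_n=1$, and errors of size $o(1/n)$. Suppose that $N_j=n_j-n_{j-1}\to\infty$ and $N_j=o(n_j)$. Put
$$\gamma_{n_j}=\tfrac12N_j^{1/4},\qquad\gamma_n=1\ \text{ otherwise}.$$
Since $\kappa(m,1,1)\sim\sqrt{m/8}$, Theorem 3.1 applies with $m_{2n_j}=N_j-1$ for large $j$.

(c) In Theorem 3.2, one may take $\alpha_n=\lambda_n=1/((j+1)N_j)$ for $n_{j-1}<n\le n_j$. With $m_{2n_j}=N_j-1$, every hypothesis of Theorem 3.1 except (v) then holds. Thus, for given ordinary factors $\gamma$ and $\sigma$, the function $\kappa$ in (v) is optimal up to a constant as $m\to\infty$.

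We finish with the periodic case. Fix $\gamma,\sigma\in(0,2)$ and $N\ge2$. Consider parameters and errors satisfying (i), (ii) and the first part of (vi) of Theorem 3.1, together with
$$\frac{\beta_{n+1}}{\beta_n}\to1,\qquad\frac{\mu_{n+1}}{\mu_n}\to1,\qquad\sigma_n\to\sigma,\qquad\gamma_n\to\begin{cases}L&\text{along the multiples of }N,\\\gamma&\text{along the other integers.}\end{cases}$$
Call $L>0$ *admissible* if $x_k\to z$ for all such parameters and errors, and for all $H,A,B,f,x_0$ with $S\ne\emptyset$. Let $L_N(\gamma,\sigma)$ be the supremum of the admissible numbers.

**Corollary 3.4.** *Every positive $L<1+\sqrt{1+\kappa(N-1,\gamma,\sigma)}$ is admissible. In particular, $L_N(\gamma,\sigma)>2$. Moreover:*

(a) *$L_N(\gamma,\sigma)\le1+\sqrt{1+(N-1)\gamma(2-\gamma)}$, with equality if $\sigma\le2/N$. For example, $L_2(1,1)=1+\sqrt2$.*

(b) *There are constants $C_1,C_2>0$, depending only on $\gamma$ and $\sigma$, such that*
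$$C_1N^{1/4}\le L_N(\gamma,\sigma)\le C_2N^{1/4}\quad(N\ge2).$$

*Proof.* Apply Theorem 3.1 with $\mathcal L=\{2N,4N,\dots\}$ and $m_\ell=N-1$. Conditions (iii), (iv) and the second part of (vi) hold automatically. Condition (v) becomes $L(L-2)<\kappa(N-1,\gamma,\sigma)$. This proves the first assertion.

For the upper bound in (a), we use the classical example of a plane rotation. Let $H=\mathbb C$, $Ax=\mathrm i\tau x$ with $\tau>0$, and $B=f=0$. Take zero errors, $\beta_n=\mu_n=1$, and $\alpha_n=\lambda_n=1/(n+2)$. Let $\gamma_n/(1-\alpha_n)$ equal $L$ at the positive multiples of $N$ and $\gamma$ elsewhere. With $t=\tau^2/(1+\tau^2)$,
$$|x-c(x-J_1^Ax)|^2=(1-c(2-c)t)|x|^2.$$
Over one period, the squared norm is therefore multiplied by a positive number tending to
$$\big(1-\gamma(2-\gamma)t\big)^{N-1}\big(1+L(L-2)t\big).\tag{3.13}$$
If $L(L-2)>(N-1)\gamma(2-\gamma)$, this exceeds 1 for small $t$. The iterates starting from any $x_0\ne0$ are then unbounded. Equality for $\sigma\le2/N$ follows from the first assertion and (2.2).

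The lower bound in (b) also follows from (2.2). For $N\ge N_*$, the upper bound follows from Theorem 3.2 with $N_j=N$ and $L_j=L$. For the finitely many remaining $N$, it follows from (a). $\square$

**Remark 3.5.** When $B=0$, the iteration does not depend on $\sigma_n$, so we may take $\sigma\le2/N$. The critical factor for a single operator is therefore exactly $1+\sqrt{1+(N-1)\gamma(2-\gamma)}$, which has order $N^{1/2}$.

Some restriction on the variation of the resolvent parameters is necessary. In the rotation example, take $\beta_n=1/\tau$ at the long steps. The last factor of (3.13) becomes $1+L(L-2)/2$, and every $L>2$ gives divergence for small $\tau$.

We have not determined the best constants in Corollary 3.4(b), and we make no claim that long steps improve the rate of convergence.

## REFERENCES

[1] J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

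[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] O. A. Boikanyo and S. Makgoeng, A generalized contraction proximal point algorithm with two monotone operators, *Quaest. Math.* 42 (2019) 1065–1078.

[4] O. A. Boikanyo and G. Moroşanu, A contraction proximal point algorithm with two monotone operators, *Nonlinear Anal.* 75 (2012) 5686–5692.

[5] R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.* 199 (2014) 757–772.

[6] P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, preprint, 2025.

[7] H. Cui and L. Ceng, Convergence of over-relaxed contraction-proximal point algorithm in Hilbert spaces, *Optimization* 66 (2017) 793–809.

[8] B. Dinis and P. Pinto, Effective metastability for a method of alternating resolvents, arXiv:2101.12675.

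[9] J. Eckstein and D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.* 55 (1992) 293–318.

[10] B. Grimmer, Provably faster gradient descent via long steps, *SIAM J. Optim.* 34 (2024) 2588–2608.

[11] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* 241 (2000) 46–55.

[12] B. Wang, S. Ma, J. Yang and D. Zhou, Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum, preprint, 2024.

[13] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002) 240–256.

[14] B. Yao and Y. Wang, A viscosity alternating resolvent algorithm with two maximal monotone operators, accepted for publication October 15, 2024.

[15] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454, 2026.
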